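# Sharp Exponents for the Exact Quadratic Wasserstein GAN on Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator that fits a generative model by minimizing its 2-Wasserstein distance to $n$ observations, that is, a quadratic Wasserstein GAN with an unrestricted critic. The standard analysis gives the rate $n^{-1/d}$, however smooth the target is. We determine the true exponent for $s$-smooth densities on the $d$-dimensional torus, for all $s>0$ and $d\ge3$. Over a Besov ball it equals
$$\min\Big\{\frac{s+1}{2s+d},\ \frac{s+2}{2d},\ \frac2d\Big\}.$$
The estimator is therefore minimax optimal at every smoothness when $d\le4$, and at none when $d\ge9$. Limiting the bandwidth of the generator removes the second term, but not the third. The upper bounds hold for arbitrary, possibly nonconvex, classes of smooth generators.

## 1 Introduction

Generative models are often trained to bring the model distribution close to the data in Wasserstein distance (Bassetti et al., 2006; Arjovsky et al., 2017). In dimension $d\ge3$, however, the empirical measure lies at distance of order $n^{-1/d}$ from the density that produced it. This has been taken as evidence that the exact loss generalizes poorly, and that Wasserstein GANs succeed because their critics do not compute it (Arora et al., 2017; Stanczuk et al., 2021). To assess this view, one needs the error of the exact minimizer.

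The literature on generative estimation is large. Smooth densities can be learned at the minimax rate $n^{-(s+1)/(2s+d)}$ (Liang, 2021; Niles-Weed and Berthet, 2022; Divol, 2022). Adversarial estimators reach this rate after smoothing the data or restricting the critic (Uppal et al., 2019; Liang, 2021; Stéphanovitch et al., 2024). For the exact loss, the general bounds that we know use the triangle inequality and stop at $n^{-1/d}$ (Schreuder et al., 2021; Block et al., 2022). Bernton et al. (2019) obtain the parametric rate on the line and leave higher dimensions open. Feizi et al. (2020) find a slow rate $n^{-2/d}$ for a Gaussian model with quadratic cost. Recent work treats empirical potentials (González-Sanz et al., 2026) and the fluctuations of the loss at the uniform law (Feng and Mordant, 2026; Feng, 2026).

In this work we find the exponent of the exact minimizer for the quadratic cost, with matching upper and lower bounds. It exceeds $1/d$ for every $s>0$. The main step replaces the triangle inequality by an approximate Pythagorean relation that holds uniformly over smooth densities.

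## 2 Problem Framework

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and let $W$ be the 2-Wasserstein distance on $\mathbb T$. We observe $n$ independent points with density $f$, and write $\mu_n$ for their empirical measure.

Fix a smooth radial function $\mathfrak m:\mathbb R^d\to[0,1]$, equal to $1$ on $\{|k|\le1\}$ and to $0$ on $\{|k|\ge2\}$. Let $S_j$ be the Fourier multiplier $\mathfrak m(k/2^j)$, and put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. For $s>0$ and $B\ge2$, define the sets of probability densities
$$\mathcal F(B)=\Big\{f\ge \tfrac1B:\ \sup_j2^{js}\|\Delta_jf\|_\infty\le B\Big\},\qquad \mathcal F_1(B)=\Big\{f\ge \tfrac1B:\ \sum_j2^{js}\|\Delta_jf\|_\infty\le B\Big\}.$$
The first is a Hölder–Zygmund ball, and the second is a ball of the Besov space $B^s_{\infty,1}$. On both, the minimax risk in $W$ has order
$$\varepsilon_n=n^{-(s+1)/(2s+d)}.$$

**Problem 2.1 (Exact Wasserstein GAN).** Given a class $\mathcal G\subset\mathcal F(B)$ and $\eta\ge0$, let $\hat g\in\mathcal G$ be any estimator with
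$$W^2(\hat g,\mu_n)\le\inf_{g\in\mathcal G}W^2(g,\mu_n)+\eta^2. \tag{1}$$
Determine the worst-case order of $\mathbb E\,W(\hat g,f)$, and decide when it is $\varepsilon_n$.

**Remark 2.2 (Generators and Critics).** By Kantorovich duality, (1) is adversarial training against all critics. The class $\mathcal G$ may consist of the images of uniform noise under any family of diffeomorphisms that are bounded in $C^{s+1}$ together with their inverses.

Set $J=\lceil(\log_2n)/(2s+d)\rceil$ and $L=\log n$. A function is *band-limited* if its frequencies satisfy $|k|\le2^J$. Throughout, $c$ and $C$ denote positive constants depending only on $d$, $s$ and the radii of the balls, and $n$ is large enough in terms of these.

## 3 A Pythagorean Inequality for the Wasserstein Loss

When $f\in\mathcal G$ and $\eta=0$, the triangle inequality gives $W(\hat g,f)\le2W(\mu_n,f)$. We show that the triangle with vertices $g$, $f$ and $\mu_n$ behaves, up to constants, as if it had a right angle at $f$.

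### 3.1 Upper and Lower Bounds on the Risk

**Theorem 3.1 (Uniform Pythagorean Inequality).** Let $f\in\mathcal F(B)$. There is a random variable $E_n\ge0$ such that, simultaneously for all $g\in\mathcal F(B)$,
$$cW^2(g,f)-E_n\ \le\ W^2(g,\mu_n)-W^2(f,\mu_n)\ \le\ CW^2(g,f)+E_n,$$
and $\mathbb E E_n\le C\varepsilon_n^2+L^C\big(n^{-(s+2)/d}+n^{-4/d}\big)$.

All proofs are in Appendix A. The remainder is polynomially smaller than $W^2(f,\mu_n)$, which has order $n^{-2/d}$. The same argument bounds the risk.

**Theorem 3.2 (Oracle Upper Bound).** For every $f\in\mathcal F(B)$, every nonempty $\mathcal G\subset\mathcal F(B)$ and every estimator satisfying (1),
$$\mathbb E\,W(\hat g,f)\le C\Big(\inf_{g\in\mathcal G}W(g,f)+\eta+\varepsilon_n\Big)+L^C\Big(n^{-\frac{s+2}{2d}}+n^{-\frac2d}\Big).$$
If all members of $\mathcal G$ are band-limited, the term $n^{-(s+2)/(2d)}$ can be omitted.

Limiting the bandwidth costs no more than $\varepsilon_n$ in approximation. Indeed, $S_{J-1}f$ is band-limited, lies within $C\varepsilon_n$ of $f$, and belongs to $\mathcal F(B')$ when $B'$ is a large enough multiple of $B$. Neither additional exponent can be improved.

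**Theorem 3.3 (Matching Lower Bounds).** Let $B\ge B_0(d,s)$ and $\eta=0$.

(a) If $\mathcal G=\mathcal F_1(B)$, then
$$\sup_{f\in\mathcal F_1(B)}\mathbb E\,W(\hat g,f)\ge c\,\varepsilon_n+L^{-C}\Big(n^{-\frac{s+2}{2d}}+n^{-\frac2d}\Big).$$

(b) If $\mathcal G$ consists of the band-limited members of $\mathcal F(B')$, where $B'\ge B$, the same bound holds with $n^{-(s+2)/(2d)}$ omitted.

Together, these theorems answer Problem 2.1 up to logarithms. The estimator over the full ball has the minimax exponent exactly when $s\ge d/2-2$ and $s(d-4)\le d$. The band-limited estimator, with $B'$ large, needs only the second condition. The optimal ranges are as follows, and no logarithm is lost in their interior.

| $d$ | Full ball | Band-limited |
|---|---|---|
| $3,4$ | all $s$ | all $s$ |
| $5$ | $1/2\le s\le5$ | $s\le5$ |
| $6$ | $1\le s\le3$ | $s\le3$ |
| $7$ | $3/2\le s\le7/3$ | $s\le7/3$ |
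| $8$ | $s=2$ | $s\le2$ |
| $\ge9$ | none | $s\le d/(d-4)$ |

### 3.2 The Optimal Critic

*Q1: Why Is the Triangle Inequality Loose?*

Let $\psi$ be the optimal potential between $f$ and $\mu_n$. The excess loss of $g$ is a linear term $-2\int\psi\,(g-f)$ plus a term comparable to $W^2(g,f)$. The field $\nabla\psi$ has size $h=n^{-1/d}$, but almost all of its energy lies at wavelengths near $h$, where a smooth function $g-f$ has very little. The proof bounds the variance of $\psi$ at each wavelength, and then the gradient of its mean.

*Q2: Which Tools Control the Critic?*

The displacement bound in Lemma A.1 follows the large-scale regularity scheme of Goldman et al. (2021). Lemma A.4 combines a translation estimate from finite volume theory (Eymard et al., 2000) with the truncation method of Stampacchia (1965). Related estimates for semi-discrete transport appear in Mérigot et al. (2020) and, with entropic smoothing, in Delalande (2022). The closest probabilistic work is Feng (2026), who studies the cost through a random walk on the optimal cells. For the mean, Lemma A.5 moves the sample by a map that preserves $f$.

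## 4 Examples

Two examples give the lower bounds. We describe them here and verify them in Appendix A.

### 4.1 Fitting Individual Observations

An $s$-smooth density can oscillate with amplitude $h^s$ at wavelength $h$. Aligning these oscillations with the sample lowers the loss by about $h^{s+2}$. Suppose that the truth spends its whole smoothness budget on one wave,
$$f(x)=1+(B-1)r^s\cos(2\pi x_1/r).$$
Discarding the wave costs about $r^{2s+2}$ and frees the budget. This is profitable until $r^{s+1}$ reaches $h^{1+s/2}=n^{-(s+2)/(2d)}$. The mechanism resembles the failure of minimum contrast estimators on large classes (Birgé and Massart, 1993).

### 4.2 Bias Towards Concentrated Densities

A concentrated density is closer to its own samples than the uniform density is, by order $h^2$ in squared distance. Somewhere on the segment between the two, the expected loss must therefore have slope of order $h^2$ at the truth. This moves the minimizer by about $n^{-2/d}$, even when the truth is a trigonometric polynomial.

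## 5 Conclusion

Exact minimization of the quadratic Wasserstein loss always benefits from smoothness, but it is minimax optimal only in the ranges above. Our results concern densities bounded below on the torus. They do not cover the 1-Wasserstein training loss, and they leave the logarithmic factors in the two additional terms undetermined.

## References

- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Arjovsky, Chintala, Bottou (2017). Wasserstein generative adversarial networks. *ICML*.
- Arora, Ge, Liang, Ma, Zhang (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.
- Bassetti, Bodini, Regazzini (2006). On minimum Kantorovich distance estimators. *Statist. Probab. Lett.*
- Bernton, Jacob, Gerber, Robert (2019). On parameter estimation with the Wasserstein distance. *Inf. Inference*.
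- Birgé, Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*.
- Block, Jia, Polyanskiy, Rakhlin (2022). Intrinsic dimension estimation using Wasserstein distances. *JMLR*.
- Delalande (2022). Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*.
- Dereich, Scheutzow, Schottstedt (2013). Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*
- Divol (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*.
- Eymard, Gallouët, Herbin (2000). Finite volume methods. *Handbook of Numerical Analysis* VII.
- Feizi, Farnia, Ginart, Tse (2020). Understanding GANs in the LQG setting. *IEEE J. Sel. Areas Inf. Theory*.
- Feng (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.
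- Feng, Mordant (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
- García Trillos, Slepčev (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*
- Goldman, Huesmann, Otto (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.*
- González-Sanz, Mordant, Sheng (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.
- Liang (2021). How well generative adversarial networks learn distributions. *JMLR*.
- Loeper (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*
- Mérigot, Delalande, Chazal (2020). Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*.
- Niles-Weed, Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*
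- Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
- Schreuder, Brunel, Dalalyan (2021). Statistical guarantees for generative models without domination. *ALT*.
- Stampacchia (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*.
- Stanczuk, Etmann, Kreusser, Schönlieb (2021). Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.
- Stéphanovitch, Aamari, Levrard (2024). Wasserstein GANs are minimax optimal distribution estimators. *Ann. Statist.*
- Uppal, Singh, Póczos (2019). Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. *NeurIPS*.

## A Proofs of Theorems

We prove five lemmas and then the theorems. The standard facts (F1)–(F5) are stated in Appendix B.

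Put $h=n^{-1/d}$. If $s>1$, let $\alpha=1$. Otherwise fix $\alpha\in(0,s)$ with $(1+\alpha)/d>(s+1)/(2s+d)$. Every $f\in\mathcal F(B)$ satisfies $f\le C$ and has Hölder seminorm $[f]_\alpha\le C$. For $\rho$ of mean zero, write $\|\rho\|_{-1}=\|\nabla\zeta\|_2$, where $-\operatorname{div}\nabla\zeta=\rho$. Norms and unmarked integrals refer to Lebesgue measure on $\mathbb T$.

Fix $f\in\mathcal F(B)$ and a finitely supported probability measure $\mu$. Lift its support to a periodic set of *sites* in $\mathbb R^d$. For periodic weights $w$ on the sites, let
$$\psi_w(x)=\max_y\{w(y)-\tfrac12|x-y|^2\}.$$
Kantorovich duality states that $\frac12W^2(g,\mu)=\max_w\{\int w\,d\mu-\int\psi_wg\}$.

Let $w$ be optimal for $g=f$, and write $\psi=\psi_w$, normalized by $\int\psi=0$. The maximizing site $T(x)$ is unique almost everywhere and defines the optimal map. The displacement is $v=T-\mathrm{id}=\nabla\psi$, and $|v|\le\sqrt d$. The function $u=\psi+\frac12|\cdot|^2$ is convex, with gradient $T$. Finally, set
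$$\sigma(x,y)=\psi(x)-w(y)+\tfrac12|x-y|^2\ge0,\qquad \mathcal R(g)=\tfrac12W^2(g,\mu)-\tfrac12W^2(f,\mu).$$

### A.1 Displacements and Curvature

**Lemma A.1 (Maximal Displacement).** If $W_\infty(f,\mu)\le\omega$ and $\omega$ is small enough, then $\|v\|_\infty\le C\omega\log(1/\omega)$.

*Proof.* Gluing two couplings gives random points $x,x'$, both with density $f$ modulo $\mathbb Z^d$, such that $|x'-T(x)|\le\omega$. The definition of $\psi$ gives
$$\psi(x')-\psi(x)\ge\tfrac12|v(x)|^2-\tfrac12\omega^2. \tag{2}$$
Let $A(R)^2=\sup_zR^{-d}\int_{\mathbb B(z,R)}|v|^2$.

Suppose that $|v(x_0)|\ge\lambda$, and let $e=v(x_0)/|v(x_0)|$. Monotonicity of $T$ reads $(v(z)-v(x_0))\cdot(z-x_0)\ge-|z-x_0|^2$. It forces $|v|\ge\lambda/4$ on $\mathbb B(x_0+\lambda e/4,\lambda/16)$. Hence $A(R)\le c_0R$ implies $\|v\|_\infty\le R/2$, provided that $c_0$ is small.

We claim that, for suitable small constants $R_0$ and $c_0$,
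$$R\le R_0,\quad\max\{\omega,A(R)\}\le c_0R\quad\Longrightarrow\quad A(R)\le C\omega\log(1/\omega). \tag{3}$$
Assume the hypotheses and write $A=A(R)$. Then $|x-x'|\le R$. Let $\psi_r=\psi*m_r$, where $m_r$ is a standard mollifier of radius $r=\kappa R$.

Take a cutoff $\varphi$ equal to $1$ on $\mathbb B(z,R)$, supported in $\mathbb B(z,2R)$, with $|\nabla\varphi|\le2/R$. Since $x$ and $x'$ have the same law,
$$\mathbb E\,\varphi(x)\big(\psi(x')-\psi(x)\big)=\mathbb E\big(\varphi(x)-\varphi(x')\big)\big(\psi(x')-\psi_r(z)\big).$$
On $\mathbb B(z,3R)$, the root mean square of $\psi-\psi_r(z)$ is at most $C(rA+R\|\nabla\psi_r\|_\infty)$. By (2) and Cauchy–Schwarz,
$$A^2\le C\omega^2+C(A+\omega)(\kappa A+\|\nabla\psi_r\|_\infty).$$
Fixing $\kappa$ small gives $A\le C(\omega+\|\nabla\psi_r\|_\infty)$.

Next let $\zeta$ solve $-\operatorname{div}\nabla\zeta=(\partial_km_r)(z-\cdot)$ on $\mathbb T$, so that $\partial_k\psi_r(z)=\int\nabla\zeta\cdot v$. The bounds on the Green function of the torus give
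$$|\nabla^i\zeta(x)|\le C(R+|x-z|)^{1-d-i},\qquad i=1,2,$$
where $|x-z|$ is the torus distance. Taylor expansion of $\mathbb E[\zeta(x')-\zeta(x)]=0$ yields
$$\Big|\int f\,\nabla\zeta\cdot v\Big|\le C\omega\log(1/R)+CA^2/R.$$
Splitting at $|x-z|=R_0$ and using $\|v\|_2\le C\omega$, we also have
$$\Big|\int(f-f(z))\nabla\zeta\cdot v\Big|\le C\int(R+|x-z|)^{\alpha-d}|v|\le CR_0^\alpha A+CR_0^{-d}\omega.$$
Thus $A\le C_{R_0}\omega\log(1/\omega)+C(c_0+R_0^\alpha)A$, which proves (3).

The hypotheses of (3) hold at $R=R_0$, since $A(R_0)\le C\omega$. Because $A(R/2)\le2^{d/2}A(R)$, they persist under halving until $R$ has order $\omega\log(1/\omega)$. At that scale $\|v\|_\infty\le R/2$. ∎

Choose $\ell=2^{-M}$ with $hL^2\le\ell<2hL^2$. Call $\mu$ *regular* if $\|v\|_\infty\le\ell$. By Lemma A.1 and (F2), $\mu_n$ is regular with probability at least $1-Cn^{-10}$. Below, $Q$ ranges over the dyadic cubes of side $\ell$, and $Q^+$ is the $10\ell$-neighbourhood of $Q$.

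**Lemma A.2 (Averaged Smoothness).** Let $\mu$ be regular, and put
$$\beta_a(x)=\sup_{|z|\le a}\{u(x+z)-u(x)-T(x)\cdot z\}.$$
Then $\int_Q\beta_a\le Ca^2|Q|$ for all $a\ge0$.

*Proof.* If $a\ge\ell$, use $\beta_a\le a^2/2+2\ell a$.

Let $a<\ell$. The expression in braces is convex and nonnegative in $z$. Its supremum is therefore at most $2^d$ times its average over $|z|\le2a$. That average is half the average of the nonnegative second difference $u(x+z)+u(x-z)-2u(x)$.

Integrate the second difference against a cutoff $\varphi\ge1_Q$ supported in $Q^+$, with $|\nabla\varphi|\le C/\ell$. The result is
$$|z|^2\int\varphi-\int\big(\varphi(\cdot+z)-\varphi\big)\big(\psi(\cdot+z)-\psi\big)\le C|z|^2|Q|,$$
because $\psi$ is $\ell$-Lipschitz. ∎

**Lemma A.3 (Curvature).** Let $\mu$ be regular, $g\in\mathcal F(B)$ and $\rho=g-f$. Then
$$\big(c\|\rho\|_{-1}^2-C\ell^{2s+2}\big)_+\le\mathcal R(g)+\int\psi\rho\le C\|\rho\|_{-1}^2+C\ell^{2s+2}.$$

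*Proof.* Let $-\operatorname{div}\nabla\zeta=\rho$. Put $N=\|\nabla\zeta\|_2$, $\bar N=N+\ell^{s+1}$ and $a_Q=\sup_{Q^+}|\nabla\zeta|$. Summing over dyadic blocks gives $\|\nabla^2\zeta\|_\infty\le C$ and $\|\nabla(\zeta-S_M\zeta)\|_\infty\le C\ell^{s+1}$. Hence, by (F4),
$$\sum_Q|Q|a_Q^2\le C\bar N^2. \tag{4}$$

*Upper bound.* The densities $f+t\rho$ solve the continuity equation with velocity $\nabla\zeta/(f+t\rho)$. By (F5) and Grönwall's inequality, there is a coupling $x_0\sim f$, $x_1\sim g$ with $|x_1-x_0|\le C|\nabla\zeta(x_0)|$. Coupling $x_1$ with $T(x_0)$ gives
$$\mathcal R(g)+\int\psi\rho\le\mathbb E\,\sigma(x_1,T(x_0))=\mathbb E\big[u(x_1)-u(x_0)-T(x_0)\cdot(x_1-x_0)\big].$$
This is at most $C\bar N^2$ by Lemma A.2 and (4).

*Lower bound.* Nonnegativity follows from duality with the weights $w$. Now use the weights $w-\lambda\zeta$, where $\lambda>0$ and $\lambda\|\nabla^2\zeta\|_\infty\le1/4$. We have
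$$\psi_{w-\lambda\zeta}=\psi-\lambda\zeta\circ T+q,\qquad q(x)=\max_y\{\lambda\zeta(Tx)-\lambda\zeta(y)-\sigma(x,y)\}\ge0.$$
Let $x\in Q$, let $y$ attain this maximum, and put $t=|y-x|$ and $p=\lambda|\nabla\zeta(x)|$. Since $w(y)\le\psi(y)\le\psi(x)+\ell t$,
$$\tfrac12t^2-\ell t\le\sigma(x,y)\le p(t+\ell)+\tfrac18(t^2+\ell^2).$$
Thus $t\le4(\ell+p)$.

If $p\le\ell$, the segment from $Tx$ to $y$ lies in $Q^+$. If $p>\ell$, then $\lambda|\nabla\zeta|\le3p$ on that segment. In either case,
$$q(x)\le3\lambda a_Q|y-Tx|-\sigma(x,y)\le\beta_{3\lambda a_Q}(x),$$
where the last step uses $u(x+z)\ge u(x)-\sigma(x,y)+y\cdot z$. Duality, Lemma A.2 and (4) now give
$$\mathcal R(g)+\int\psi\rho\ \ge\ \lambda\int(\zeta\circ T)\rho-\int qg\ \ge\ \lambda N^2-C\lambda\ell\bar N\|\rho\|_2-C\lambda^2\bar N^2.$$
For every $j$ we have $\|\rho\|_2\le C2^jN+C2^{-js}$. Therefore $\ell\|\rho\|_2\le\delta N+C_\delta\ell^{s+1}$ for any fixed $\delta>0$. Choose $\delta$ and $\lambda$ small. ∎

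### A.2 Variance and Mean of the Critic

From now on $\mu=\mu_n$ and $\bar\psi=\mathbb E\psi$.

**Lemma A.4 (Variance at Each Scale).** If $r=2^{-j}\ge\ell L$, then
$$\mathbb E\|\Delta_j(\psi-\bar\psi)\|_2^2\le Cn^{-1}r^{4-d}.$$

*Proof.* Let $\mu'$ be obtained by resampling one observation, and put $\chi=\psi'-\psi$. By the Efron–Stein inequality, it suffices to prove
$$\|\Delta_j\chi\|_2\le Cn^{-1}r^{2-d/2} \tag{5}$$
when both measures are regular. The remaining event contributes $O(n^{-9})$.

*Step 1: translations of truncations.* Let $\Theta$ be nondecreasing and 1-Lipschitz, with range in an interval of length $k$. We show that, for every vector $e$,
$$\|\Theta(\chi(\cdot+e))-\Theta(\chi)\|_2^2\le C(|e|^2+\ell^2+k)\,k/n. \tag{6}$$

Extend $w$ to the sites of both measures by $w(y)=\min_x\{\psi(x)+\frac12|x-y|^2\}$, and extend $w'$ likewise. This changes neither the potentials nor, almost everywhere, the maps. Moreover $\psi-\ell^2/2\le w\le\psi$ on the sites, and similarly for $w'$.

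Put $Z=w'-w$ and $Y=\Theta(Z)$. For $t\in[0,1]$ and $\epsilon>0$, consider the probability measure on sites
$$\pi_{t,x}(y)\propto\exp\Big(\frac{w(y)+tZ(y)-\frac12|x-y|^2}{\epsilon}\Big).$$
Compare the numerator in the exponent with $\psi(x)+t\chi(x)$. The difference is at least $-2\ell^2$ at a site within $\ell$ of $x$. It is at most $-|x-y|^2/4$ at sites farther than $4\ell$. So, for small $\epsilon$, the mean of $\pi_{t,x}$ lies within $5\ell$ of $x$, uniformly in $t$ and $x$.

Let $Y_t(x)=\pi_{t,x}(Y)$. With covariances taken under $\pi_{t,x}$,
$$\partial_tY_t=\frac{\operatorname{Cov}(Y,Z)}{\epsilon}\ge\frac{\operatorname{Var}Y}{\epsilon},\qquad e\cdot\nabla Y_t=\frac{\operatorname{Cov}(Y,e\cdot y)}{\epsilon},\qquad e\cdot\nabla\pi_{t,x}(e\cdot y)=\frac{\operatorname{Var}(e\cdot y)}{\epsilon}.$$
Cauchy–Schwarz along the segment from $x$ to $x+e$ gives
$$|Y_t(x+e)-Y_t(x)|^2\le|e|(|e|+10\ell)\int_0^1\partial_tY_t(x+\theta e)\,d\theta.$$
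Integrate over $x$ and $t$, and let $\epsilon\to0$. In the limit $Y_0=Y\circ T$ and $Y_1=Y\circ T'$, so
$$\int(Y_1-Y_0)\le B\int Y\,d(\mu'-\mu)\le Bk/n.$$
Hence $\int_0^1\|Y_t(\cdot+e)-Y_t\|_2^2\,dt\le C(|e|^2+\ell^2)k/n$.

The definitions of the potentials imply $Z\circ T\le\chi\le Z\circ T'$. Thus both $Y_t$ and $\Theta(\chi)$ lie between $Y_0$ and $Y_1$. Since $\|Y_1-Y_0\|_2^2\le Bk^2/n$, this proves (6).

*Step 2: level sets.* Let $\chi_0$ be $\chi$ minus a median, and let $V(k)=|\{\chi_0>k\}|\le1/2$ for $k>0$. Apply (6) to $\min\{(\chi_0-k)_+,k\}$, and average $e$ over a centred cube of volume $2V(k)$. For each $x$, at least half of these $e$ satisfy $\chi_0(x+e)\le k$. Therefore
$$nk\,V(2k)\le C\big(V(k)^{2/d}+\ell^2+k\big).$$
Put $p(k)=(nk)^{-2/(d-2)}+\ell^2+k$ and $z=\sup_{k>0}nkV(k)/p(k)\le n$. Then $V(k)^{2/d}\le z^{2/d}p(k)$, so $z\le C(z^{2/d}+1)$. As $d\ge3$, it follows that
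$$V(k)\le Cp(k)/(nk). \tag{7}$$
In particular $V(\ell^2)\le C/n$, which is less than the volume of a ball of radius $\ell$. Since $\chi_0$ is $2\ell$-Lipschitz, $\chi_0\le3\ell^2$. The same bounds hold for $-\chi_0$.

*Step 3: proof of (5).* Take $k=r^{2-d}/n\in[1/n,r^2]$. Write $\chi_0=\chi_1+\chi_2$, where $\chi_1$ is $\chi_0$ clipped to $[-k,k]$. Integrating (7) gives
$$\|\chi_2\|_1\le C(r^2+\ell^2L)/n\le Cr^2/n.$$
Since $\int\chi=0$, we may remove the mean from the kernel of $\Delta_j$ and apply it to $\chi_0$. This changes the kernel only when $j=0$. By (F4) and (6), $\chi_1$ contributes at most $C(r^2k/n)^{1/2}$. By Young's inequality, $\chi_2$ contributes at most $Cr^{-d/2}\|\chi_2\|_1$. Both are at most $Cr^{2-d/2}/n$. ∎

**Lemma A.5 (Mean).** With $H=[f]_\alpha+1/n$,
$$\|\nabla S_M\bar\psi\|_2\le L^CHh^{1+\alpha}.$$

*Proof. Step 1: a symmetry of the sample.* Fix a coordinate $k$, and put $\tau=n^{-3}$ and $\vartheta=H\tau\ell^\alpha$. Define $F(x)=x+\theta(x)e_k$ by
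$$\int_0^{\theta(x)}f(x+te_k)\,dt=\tau.$$
On each line parallel to $e_k$, this is a shift in the mass coordinate. Hence $F$ induces a homeomorphism of $\mathbb T$ that preserves $f$. Also,
$$F(x)=x+\frac{\tau e_k}{f(x)}+O(\vartheta),\qquad F(y)-F(x)=y-x+O(\vartheta)\quad\text{if }|x-y|\le2\ell. \tag{8}$$
The measure $\mu'=F_\#\mu_n$ has the same law as $\mu_n$. Let $T'$ be its optimal map. Then $\tilde T=F^{-1}\circ T'\circ F$ transports $f$ to $\mu_n$. On the event $\mathcal A$ that both measures are regular, $|\tilde Tx-x|\le2\ell$.

*Step 2: the two maps rarely differ.* Optimality of $T'$ gives
$$\int|F\tilde Tx-Fx|^2f\le\int|FTx-Fx|^2f.$$
The integrands coincide where $T=\tilde T$. On $\mathcal A$, (8) therefore yields
$$\int\sigma(x,\tilde Tx)f=\frac12\int\big(|\tilde Tx-x|^2-|Tx-x|^2\big)f\le C\ell\vartheta\,|\{T\ne\tilde T\}|. \tag{9}$$

For distinct sites $y,\tilde y$, the function $\sigma(\cdot,\tilde y)-\sigma(\cdot,y)$ is affine, with gradient $y-\tilde y$. On $\mathcal A$, the set $\{x\in Q:Tx\ne\tilde Tx,\ \sigma(x,\tilde Tx)\le\delta\}$ is thus covered by slabs of total volume at most
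$$C\delta\ell^{d-1}\sum|y-\tilde y|^{-1},$$
where the sum runs over pairs of sites in $Q^+$. The expectation of this bound is at most $K\delta\ell^{-2}|Q|$, with $K=C(n\ell^d)^2\le L^C$.

Let $p_Q=\mathbb E\big[1_{\mathcal A}|Q\cap\{T\ne\tilde T\}|\big]/|Q|$. Choosing $\delta=p_Q\ell^2/(2K)$ gives
$$\mathbb E\Big[1_{\mathcal A}\int_Q\sigma(x,\tilde Tx)\,dx\Big]\ge\frac{\ell^2p_Q^2|Q|}{4K}.$$
Sum over $Q$, and use (9) and Cauchy–Schwarz to obtain
$$\Big(\sum_Q|Q|p_Q^2\Big)^{1/2}\le CK\vartheta/\ell. \tag{10}$$

*Step 3: an integration by parts.* Let $\phi$ have frequencies at most $2/\ell$, with $\|\phi\|_2=1$. Put
$$\phi_Q^*=\sup_{Q^+}\big(|\phi|+\ell|\nabla\phi|+\ell^2|\nabla^2\phi|\big).$$
By (F4), $\sum_Q|Q|(\phi_Q^*)^2\le C$. Fix $t\in[0,1]$ and a coordinate $i$, and define $\Psi(x,z)=(S_Mf)(x)\phi(x+tz)z_kz_i$. The symmetry from Step 1 gives
$$\mathbb E\int\big[\Psi(Fx,F\tilde Tx-Fx)-\Psi(x,v(x))\big]f=0.$$

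We have $|S_Mf-f|+\ell|\nabla S_Mf|\le CH\ell^\alpha$. On $\mathcal A$ and for $x\in Q$, Taylor expansion and (8) show that the bracket equals
$$\tau\,\partial_k\phi(x+tv)\,v_kv_i+O\Big(\phi_Q^*\big(\ell\vartheta+\tau^2+\ell^21_{\{Tx\ne\tilde Tx\}}\big)\Big).$$
The complement of $\mathcal A$ contributes $O(n^{-9})$, because $\phi_Q^*\le C\sqrt n$. Apply (10) and divide by $\tau$. Since $H\ell^{1+\alpha}\ge n^{-2}$, we get
$$\Big|\mathbb E\int\partial_k\phi(x+tv)\,v_kv_i\,f\Big|\le CKH\ell^{1+\alpha}. \tag{11}$$

*Step 4: the marginal constraint.* For smooth $\zeta$, the identity $\mathbb E\int(\zeta(x+v)-\zeta(x))f=0$ reads
$$\int f\,\nabla\zeta\cdot\nabla\bar\psi=-\int_0^1(1-t)\,\mathbb E\int\nabla^2\zeta(x+tv)[v,v]\,f\,dx\,dt. \tag{12}$$
Take $\zeta=S_M^2\bar\psi$. Applying (11) to multiples of $\partial_i\zeta$ bounds the right side by $CKH\ell^{1+\alpha}\|\nabla S_M\bar\psi\|_2$. The left side equals $\int\nabla S_M\bar\psi\cdot S_M(f\nabla\bar\psi)$. Since $\|\nabla\bar\psi\|_\infty\le2\ell$,
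$$\|S_M(f\nabla\bar\psi)-f\nabla S_M\bar\psi\|_\infty\le CH\ell^{1+\alpha}.$$
The lemma now follows from $f\ge1/B$. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

Define
$$\Xi=\|\nabla S_J(\psi-\bar\psi)\|_2+\|\nabla S_M\bar\psi\|_2,\qquad \Upsilon=\sum_{j>J}2^{-js}\|\Delta_j(\psi-\bar\psi)\|_2+\sum_{j>M}2^{-js}\|\Delta_j\bar\psi\|_2.$$
Each dyadic block overlaps only its two neighbours. Hence, for $\rho$ of mean zero,
$$\Big|\int\psi\rho\Big|\le\Xi\|\rho\|_{-1}+C\Upsilon\sup_{j\ge J}2^{js}\|\Delta_j\rho\|_\infty. \tag{13}$$
The last term is absent if $\rho$ is band-limited.

Lemmas A.4 and A.5, together with $n^{-1}2^{J(d-2)}\le C\varepsilon_n^2$, give
$$(\mathbb E\Xi^2)^{1/2}\le C\varepsilon_n+L^CHh^{1+\alpha}\le C\varepsilon_n+L^Ch^2. \tag{14}$$
The second inequality uses our choice of $\alpha$.

For $\Upsilon$, use Lemma A.4 when $r=2^{-j}\ge\ell L$, and $\|\Delta_j\psi\|_2\le Cr\|v\|_2$ otherwise. With sums over dyadic $r$,
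$$\mathbb E\Upsilon\le C\sum_{\ell L\le r<2^{-J}}n^{-1/2}r^{s+2-d/2}+C\sum_{r<\ell L}\ell r^{s+1}\le C\varepsilon_n^2+L^Ch^{s+2}. \tag{15}$$
Indeed, if $s>d/2-2$, the first sum is geometric and at most $C\varepsilon_n^2$. Otherwise each of its $O(L)$ terms is at most $h^{s+2}$.

Theorem 3.1 follows from Lemma A.3, (13) and (F1), with
$$E_n=C\big(\Xi^2+\Upsilon+\ell^{2s+2}+1_{\{\mu_n\text{ is not regular}\}}\big).$$
Its expectation is bounded by (14), (15) and $\ell^{s+1}\le\varepsilon_n$.

For Theorem 3.2, fix $g\in\mathcal G$. If $\mu_n$ is regular, (1) and Lemma A.3 give
$$c\|\hat g-f\|_{-1}^2\le C\|g-f\|_{-1}^2+\eta^2+C\ell^{2s+2}+\int\psi\,(\hat g-g).$$
By (13), it follows that
$$\|\hat g-f\|_{-1}^2\le C\big(\|g-f\|_{-1}^2+\eta^2+\ell^{2s+2}+\Xi^2+\Upsilon\big).$$
If $\hat g$ and $g$ are band-limited, $\Upsilon$ can be omitted. Take expectations and use (14), (15) and (F1). ∎

### A.4 Proof of Theorem 3.3

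Below, "with high probability" means with probability tending to one.

*The minimax term.* We recall the standard construction (Liang, 2021; Niles-Weed and Berthet, 2022). Divide $\mathbb T$ into cubes of side $b=1/\lceil n^{1/(2s+d)}\rceil$, with corners $x_i$. Let $\varphi\ne0$ be smooth, of mean zero, and supported in $(0,1)^d$. For small $c$, the densities
$$f_\xi=1+cb^s\sum_i\xi_i\varphi((x-x_i)/b),\qquad\xi_i=\pm1,$$
belong to $\mathcal F_1(B)$. Testing against the Lipschitz function $b\sum_i(\xi_i-\xi_i')\varphi((x-x_i)/b)$ shows that $W(f_\xi,f_{\xi'})$ is at least $cb^{s+1+d}$ times the Hamming distance. Neighbouring densities have $\chi^2$-divergence $O(1/n)$. Assouad's lemma gives risk at least $c\varepsilon_n$ for every estimator.

It remains to treat the cases in which another term has a strictly smaller exponent. In part (a), these are $s\le2$ with $s<d/2-2$, and $s>2$ with $s(d-4)>d$. In part (b), the only case is $s(d-4)>d$.

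*Case 1: $\mathcal G=\mathcal F_1(B)$, $s\le2$ and $s<d/2-2$.* Put $\Gamma=h^{s+2}L^{-3s-13}$. Let $r=2^{-j}$ be the largest dyadic number with $r^{2s+2}\le\Gamma/L$, and take
$$f=1+(B-1)r^s\cos(2\pi x_1/r)\in\mathcal F_1(B).$$
Here $r^{s+1}$ exceeds $\varepsilon_n$ by a power of $n$, so $j<J$. If $s>1$, then $H\le Cr^{s-1}+1/n$ is polynomially small. The first bound in (14) therefore gives $\Xi=o_P(r^{s+1})$, whether $s\le1$ or $1<s\le2$.

We first construct a competitor with small loss. Let $i_1$ be the largest integer with $2^{-i_1}\ge\ell L$, and $i_2$ the smallest with $2^{-i_2}\le hL^{-3}$. Put $P=S_{i_2}-S_{i_1}$. We use three estimates.

- We have $\|v\|_2\ge ch$, because $n$ balls of radius $ch$ cover at most half of $\mathbb T$.
- By Lemmas A.4 and A.5, $\mathbb E\|S_{i_1}v\|_2^2\le Cn^{-1}(\ell L)^{2-d}+L^Ch^{2+2\alpha}=o(h^2)$.
- The matrix measure $I+\nabla v$ is positive semidefinite with total trace $d$, so $v$ has total variation at most $C$. For regular $\mu_n$, multiplying the $L^1$ and $L^\infty$ bounds gives $\|v-S_{i_2}v\|_2^2\le C\ell2^{-i_2}=o(h^2)$.

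With high probability, then, $\|Pv\|_2\ge ch$, and so
$$\|P\psi\|_2\ge ch^2L^{-3},\qquad\|P\psi\|_\infty\le C\ell2^{-i_1}\le Ch^2L^5.$$
Set $\rho_1=h^{s-2}L^{-3s-6}P^2\psi$. It satisfies
$$\sum_i2^{is}\|\Delta_i\rho_1\|_\infty\le C/L,\qquad\int\psi\rho_1\ge\Gamma,\qquad\|\rho_1\|_{-1}\le L^Ch^{s+1}.$$
Thus $1+\rho_1\in\mathcal G$. By Lemma A.3 and (13), with high probability,
$$\mathcal R(1+\rho_1)\le-\Gamma+C\Xi r^{s+1}+Cr^{2s+2}+L^Ch^{2s+2}\le-\Gamma/2.$$

We next show that no density near $f$ does as well. Let $g\in\mathcal G$ satisfy $\|g-f\|_{-1}\le\delta r^{s+1}$, where $0<\delta<1$. Then $\|\Delta_j(g-f)\|_2\le C\delta r^s$. The set where the cosine is at least $1-\delta$ has measure at least $c\delta$. It therefore contains a point where $|\Delta_j(g-f)|\le C\sqrt\delta\,r^s$. Hence
$$2^{js}\|\Delta_jg\|_\infty\ge B-1-C\sqrt\delta.$$
Since $\|\Delta_0g\|_\infty\ge1$, all other blocks contribute at most $C\sqrt\delta$ to the Besov norm of $g$. By Lemma A.3 and (13),
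$$\mathcal R(g)\ge-\delta r^{s+1}\Xi-C\sqrt\delta\,\Upsilon.$$
In the present case (15) gives $\mathbb E\Upsilon\le L^Ch^{s+2}$. Take $\delta=L^{-C'}$ with $C'$ large. With high probability, all such $g$ then have $\mathcal R(g)>-\Gamma/2$, so none is a minimizer. Consequently
$$W(\hat g,f)\ge c\delta r^{s+1}\ge L^{-C}h^{1+s/2}.$$

*Case 2: $s(d-4)>d$, and either $s>2$ or $\mathcal G$ is band-limited.* Here $d\ge5$, $s>1$ and $\varepsilon_n=o(h^2)$. In part (b) we apply the lemmas with radius $B'$.

Write $\mathcal E(f)=\mathbb E_fW^2(f,\mu_n)$. The covering argument above gives $\mathcal E(1)\ge c_dh^2$. A mixture of a concentrated Fejér kernel with a small uniform component makes $\int f^{1-2/d}$ arbitrarily small. By (F3), we can therefore fix a strictly positive trigonometric density $f_1$ with $\mathcal E(f_1)\le c_dh^2/2$ for large $n$.

Put $\rho=f_1-1$ and $f_\theta=1+\theta\rho$. Choose $B_0$ so that $f_\theta\in\mathcal F_1(B_0)$ for all $\theta$ in a neighbourhood of $[0,1]$. For large $n$ these densities belong to $\mathcal G$.

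Let $\zeta_\theta$ solve $-\operatorname{div}(f_\theta\nabla\zeta_\theta)=\rho$. The field $\nabla\zeta_\theta$ is smooth in $(\theta,x)$, and its flow carries the densities $f_\theta$ into one another. With $\delta=1/n$, the flow map from $\theta$ to $\theta-\delta$ is $\mathrm{id}-\delta\nabla\zeta_\theta+O(\delta^2)$ in $C^1$. Apply it to both ends of the optimal coupling. This gives
$$\mathcal E(f_{\theta-\delta})-\mathcal E(f_\theta)\le-2\delta\,\mathbb E\int\nabla^2\zeta_\theta[v,v]f_\theta+C\delta\ell^3\le4\delta\int\bar\psi_\theta\,\rho+C\delta\ell^3,$$
where $\bar\psi_\theta$ is the mean potential under $f_\theta$, and the second step uses (12). Summing over $\theta=1/n,\dots,1$ shows that some $\theta$ satisfies $\int\bar\psi_\theta\,\rho\ge ch^2$.

Take this $f_\theta$ as the truth $f$. Since $\rho$ has fixed degree, Lemma A.4 gives
$$\int(\psi-\bar\psi)\rho=O_P(n^{-1/2})=o_P(h^2).$$
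For a small constant $\lambda>0$, Lemma A.3 yields, with high probability,
$$\mathcal R(\hat g)\le\mathcal R(f+\lambda h^2\rho)\le-c\lambda h^4+C\lambda^2h^4+C\ell^{2s+2}\le-c'h^4.$$
On the other hand, $\mathcal R(\hat g)\ge-\Xi\|\hat g-f\|_{-1}-C\Upsilon$. The last term is absent in the band-limited case, and is $o_P(h^4)$ when $s>2$. By (14), $\Xi\le L^Ch^2$ with high probability. Hence $W(\hat g,f)\ge L^{-C}h^2$ with high probability. ∎

## B Additional Information on Standard Results

**(F1) Comparison of distances** (Loeper, 2006; Peyre, 2018). If two densities on $\mathbb T$ are bounded above and below by positive constants, then
$$c\|f-g\|_{-1}\le W(f,g)\le C\|f-g\|_{-1},$$
with constants depending only on those bounds.

**(F2) Uniform matching** (García Trillos and Slepčev, 2015). Let $d\ge3$, and let $f$ be a density on $(0,1)^d$ with $1/\lambda\le f\le\lambda$. With probability at least $1-Cn^{-10}$,
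$$W_\infty(f,\mu_n)\le C(\log n/n)^{1/d},$$
where $C$ depends only on $d$ and $\lambda$.

**(F3) Mean matching cost** (Dereich et al., 2013). For $d\ge5$ and a continuous density $f$ on $[0,1]^d$,
$$\limsup_n\,n^{2/d}\,\mathbb E\,W^2(f,\mu_n)\le C_d\int f^{1-2/d}.$$
Both (F2) and (F3) apply to $\mathbb T$, since the torus distance is at most the Euclidean distance.

**(F4) Dyadic blocks.** For $r=2^{-j}$, the kernel $K_j$ of $S_j$ or $\Delta_j$ satisfies
$$\int|K_j(e)|(1+|e|/r)\,de\le C,\qquad\|K_j\|_2\le Cr^{-d/2}.$$
If $\phi$ has frequencies at most $2/\ell$, then for each fixed $i\ge0$,
$$\sum_Q|Q|\sup_{Q^+}\ell^{2i}|\nabla^i\phi|^2\le C\|\phi\|_2^2.$$
This follows from Sobolev embedding on each $Q^+$ and Parseval's identity.

**(F5) Superposition** (Ambrosio et al., 2008, Theorem 8.2.1, in its periodic form). Suppose that a weakly continuous curve of probability densities solves $\partial_tg_t+\operatorname{div}(g_tV_t)=0$, with $V$ bounded. Then there is a random absolutely continuous path with $x_t\sim g_t$ and $\dot x_t=V_t(x_t)$ for almost every $t$.
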